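\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sn}[1]{\|#1\|_{\mathrm s}}
\newcommand{\en}[1]{\|#1\|_{\mathrm e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trs}{\text{transient}}

\title{LeadGT: One Smooth Agent Makes Gradient Tracking\\ Communication-Optimal on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient tracking with a common stepsize is limited by the agent with the largest smoothness constant. We show that with per-agent stepsizes and suitable mixing weights it is limited instead by the agent with the \emph{smallest} one. Let $L$ and $\mu$ be the sums of the local smoothness and strong-convexity constants, and let $\kappa=L/\mu$. On every connected graph of diameter $D$, the Push--Pull form of gradient tracking, with constant parameters and no momentum term, converges linearly with time constant $O(D\sqrt\kappa+L_{\min}/\mu)$. For mixing matrices with self-weights bounded below, we prove a matching worst-case lower bound on every graph. The constants in both bounds are absolute. A single agent with $L_i\le D\sqrt{\mu L}$ therefore suffices to reach the optimal communication rate of decentralized first-order methods, whereas a common stepsize forces a time constant $\Omega(L_{\max}/\mu)$. The acceleration also occurs for any prescribed symmetric gossip matrix, with a network-dependent constant, after damping the primal weights at one agent. The results hold for general smooth strongly convex objectives in any dimension.
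\end{abstract}

\noindent\textbf{Keywords:} Per-agent stepsizes, gradient tracking, heterogeneous smoothness, acceleration, lower bounds.

\section{Introduction}
Many learning and control tasks are solved by agents that keep their own data and exchange messages only with their neighbors. The basic model is
\begin{equation}\label{eq:problem}
x^*=\argmin_x F(x),\qquad F(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is known only to agent $i$ and is $L_i$-smooth and $\mu_i$-strongly convex. We write $L=\sum_iL_i$, $\mu=\sum_i\mu_i$ and $\kappa=L/\mu$.

Gradient tracking (GT) solves \eqref{eq:problem} by combining consensus steps with a running estimate of the global gradient \cite{xu,next,diging,quli}. Its Push--Pull form uses one mixing matrix for the iterates and another for the estimates \cite{pushpull,ab}, and these may be supported on spanning trees \cite{youpu}. Convergence with unequal stepsizes is well established \cite{xu,uncoord,pushpull}, but those analyses do not give an accelerated rate. For two standard GT methods with a common stepsize, Tian, Chai and Xu \cite{tian} obtain exact worst-case rates, which are never better than that of centralized gradient descent.

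On a graph of diameter $D$, first-order methods need order $D\sqrt\kappa$ communication rounds per constant-factor reduction of the error in the worst case. Nesterov's method run over a spanning tree attains this bound \cite{scaman}. Accelerated gossip methods obtain a square-root dependence on the condition number by adding momentum variables \cite{scaman,kovalev,ogt}. In centralized optimization, stepsizes alone achieve less. The silver schedule gives $\kappa^{0.786\ldots}$ \cite{silver}, and no predetermined nonnegative schedule improves this exponent \cite{liuye,jeong}.

Ghaderyan and Werner \cite{adgt} proposed AdGT, in which every agent selects its own stepsize, and asked whether this is especially useful under heterogeneous smoothness. In their experiments, the advantage over tuned GT grows as more agents become smooth, while the corresponding centralized advantage changes much less. Their convergence bound depends on $\max_iL_i$ and shows no such gain. Chen, Wang and Wang \cite{cww} certify gains from the stepsizes $1/L_i$ for a server-assisted method by solving performance-estimation problems at selected parameter values. In the recent adaptive methods \cite{cks,wang}, the agents' stepsizes eventually agree. This leaves the following question:

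\begin{center}\itshape
How much can gradient tracking gain from per-agent stepsizes,\\ and which of the constants $L_1,\dots,L_n$ determines its best rate?
\end{center}

We answer it for constant stepsizes and weights. Unequal stepsizes keep the agents' iterates apart, and this disagreement can serve as momentum. One agent with a long stepsize is enough to store it for the whole network.

\textit{Contributions:}
\begin{itemize}
\item We give a choice of Push--Pull parameters, called LeadGT, with time constant $O(D\sqrt\kappa+L_{\min}/\mu)$ on every connected graph with $n\ge2$ agents. It adds no variables, messages or inner loops. If $L_{\min}\le D\sqrt{\mu L}$, it matches the lower bound of \cite{scaman} in both $D$ and $\kappa$.
\item We prove that the full expression is tight on every graph, up to absolute constants, over all constant stepsizes and all mixing weights with self-weights bounded below. For a common stepsize, the lower bound holds with $L_{\max}$ in place of $L_{\min}$.
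\item We show that \emph{every} prescribed symmetric gossip matrix $W$ admits the time constant $O_W(\sqrt\kappa+L_{\min}/\mu)$. The tracker keeps the matrix $W$, and the primal weights change only on the edges at one agent.
\end{itemize}

Section~2 constructs the parameters, Section~3 states the results, and Section~4 concludes. The appendices contain the proofs.

\textit{Notation:} Decision variables lie in a real Hilbert space with norm $|\cdot|$. Bold symbols stack the agents' variables and carry the product norm $\|\cdot\|$. For a sequence, $\Delta\xi^k=\xi^{k+1}-\xi^k$. For a set $B$ of agents, $L_B=\sum_{i\in B}L_i$ and $\mu_B=\sum_{i\in B}\mu_i$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript indicates otherwise.

\section{Design of LeadGT}

\begin{assumption}\label{as:graph}
The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ agents and diameter $D$.
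\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, where $L_i>0$, $0\le\mu_i\le L_i$ and $\mu>0$.
\end{assumption}

We call $(L_i,\mu_i)_{i\in\mathcal V}$ the \emph{profile}. All mixing matrices are nonnegative and supported on the edges and the diagonal. For $R$ row-stochastic, $C$ column-stochastic and $A=\diag(\alpha_1,\dots,\alpha_n)\ge0$, the Push--Pull recursion \cite{pushpull} is
\begin{equation}\label{eq:gt}
\mathbf x^{k+1}=R(\mathbf x^k-A\mathbf y^k),\qquad
\mathbf y^{k+1}=C\mathbf y^k+\nabla f(\mathbf x^{k+1})-\nabla f(\mathbf x^k),\qquad
\mathbf y^0=\nabla f(\mathbf x^0),
\end{equation}
where $\nabla f(\mathbf x)=(\nabla f_i(x_i))_i$. Each iteration uses one communication round and one new gradient per agent. The recursion underlying AdGT is the case of a symmetric matrix $R=C$.

\begin{defn}\label{def:T}
Let $\err_k=\|\mathbf x^k-\bm1x^*\|+\|\mathbf y^k\|/L$. Given a profile and parameters $(R,C,A)$, let $\rho$ be the supremum of $\limsup_k\err_k^{1/k}$ over all Hilbert spaces, objectives with this profile, and initial points. The \emph{time constant} is $T=1/(1-\rho)$, with $T=\infty$ if $\rho\ge1$.
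\end{defn}

\subsection{Weight Design}
Fix an agent $r$, the \emph{leader}, and a row-stochastic matrix $W$. Partition $\mathcal V\setminus\{r\}$ into \emph{branches} such that $W_{ij}=0$ whenever $i$ and $j$ lie in different branches. For $j\ne r$ and a branch $B$, put
\[
\beta_j=W_{jr},\qquad \omega_j=W_{rj},\qquad \omega_B=\sum_{j\in B}\omega_j .
\]
Agent $j$ is a \emph{hub} if $\beta_j+\omega_j>0$. Let $W_B$ be the principal submatrix on $B$. For $\tau\in[0,1]$, form $W_\tau$ by multiplying all $\beta_j$ and $\omega_j$ by $\tau$ and returning the removed weight in each row to its diagonal entry. In particular, $W_0$ is block diagonal.

The next definition says that the network responds within about $m$ iterations.

\begin{defn}\label{def:adm}
Let $\Gamma\ge2$, $1\le m\le n$ and $q=e^{1/(\Gamma m)}$. The matrix $W$ is \emph{$(\Gamma,m)$-admissible} if there are a number $v$ and, for each branch $B$, a probability vector $(\nu_j)_{j\in B}$ with the following properties.
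\begin{itemize}
\item[(a)] Each branch has at most $\Gamma$ hubs. The numbers $v$, $\theta_B:=\sum_{j\in B}\nu_j\beta_j$, and $\nu_j$ for every hub $j$, are at least $1/\Gamma$. Also $\Gamma\omega_B\ge\max\{L_B/L,\ \mu_B/\mu,\ 1/n\}$.
\item[(b)] The powers $W^t$ and $W_0^t$ converge with entrywise error at most $\Gamma q^{-t}$. Moreover, $(W^t)_{ir}\to v$ for all $i$, and $(W_0^t)_{ij}\to\nu_j$ for $i,j$ in the same branch.
\item[(c)] For every branch $B$, agent $i\in B$ and hub $j\in B$, each of the following sums over $t\ge0$ is at most $\Gamma$:
\[
\sum q^t|(W^{t+1}-W^t)_{ir}|,\quad
\sum q^t|(W_0^{t+1}-W_0^t)_{ij}|,\quad
\sum q^t(W_B^t)_{ij},\quad
\sum q^t|(W^t)_{rr}-v| .
\]
\end{itemize}
\end{defn}

We use two choices of $W$.

\emph{Tree weights.} Take a breadth-first spanning tree rooted at $r$. The branches are the subtrees of the children of $r$. Every $i\ne r$ puts weight $1/2$ on itself and $1/2$ on its parent. The leader puts weight $1/2$ on itself and divides the remainder among its children in proportion to $L_B/L+\mu_B/\mu+|B|/n$.

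\emph{Prescribed weights.} Let $W$ be any symmetric stochastic matrix whose entries on the edges and the diagonal are at least $w>0$. The branches are the components of $\mathcal G-r$.

\subsection{Stepsize Design}
For a small constant $\eps>0$, set $N=7\Gamma^3$ and
\begin{equation}\label{eq:par}
a=\frac{\eps}{L_r+m\sqrt{\mu L}},\qquad \tau=a\mu,\qquad
\alpha_r=a,\qquad
\alpha_j=\frac{Nm\,a\tau\,\beta_j}{\nu_j\,\omega_B}\quad\text{for each hub }j\in B .
\end{equation}
All other stepsizes are zero, which Push--Pull permits \cite{pushpull}.

\begin{algorithm}[h]
\caption{LeadGT}\label{alg}
\begin{algorithmic}[1]
\STATE Choose a leader $r$ and a $(\Gamma,m)$-admissible matrix $W$.
\STATE Set $\tau$ and the stepsizes by \eqref{eq:par}.
\STATE Run \eqref{eq:gt} with $R=W_\tau$ and $C=W^\top$ from any $\mathbf x^0$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
To see the mechanism, suppose that there is one branch, that its agents agree on a point $p$, and that tracking is exact. The leading terms of the recursion are then
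\[
x_r^+\approx x_r-av\nabla F(p),\qquad p^+\approx p+\tau\theta_B(x_r-p)-Nma\tau v\nabla F(p).
\]
This is the coupling of a long and a short step that underlies Nesterov's method \cite{nesterov,coupling}. The difficulty is that the actual gradients are evaluated at different points and arrive with different delays. We show that, to leading order, each delay contributes a multiple of $\ip{\Delta\nabla f_i(x_i)}{\Delta x_i}$ to an energy balance. The hubs' steps contribute a larger multiple with the favorable sign, as in Hessian-driven damping \cite{alvarez}. Choosing $\nu_j\alpha_j$ proportional to $\beta_j$ turns the remaining interaction within a branch into a sum that nearly telescopes.
\end{remark}

\section{Main Results}
Assumptions~\ref{as:graph} and~\ref{as:f} hold throughout. We first verify the two choices of weights.

\begin{lemma}\label{lem:adm}
For every leader $r$, the tree weights are $(6,m)$-admissible, where $m\le D$ is the depth of the tree. The prescribed weights are $(8n^2/w,1)$-admissible.
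\end{lemma}

Appendix~\ref{app:adm} proves the lemma. The upper bound is as follows.

\begin{theorem}\label{thm:upper}
There are $\eps,c\ge\Gamma^{-O(1)}$, depending only on $\Gamma$, such that Algorithm~\ref{alg} satisfies
\[
\err_k\le(\Gamma n\kappa)^{O(1)}\left(1-\frac{c}{m\sqrt\kappa+L_r/\mu}\right)^{k}\err_0\qquad\text{for all }k\ge0 .
\]
\end{theorem}

See Appendix~\ref{app:upper} for the proof. The next result applies to every choice of parameters in \eqref{eq:gt}.

\begin{theorem}\label{thm:lower}
Let $\Lambda_i=L_i-\mu_i$ and $\vartheta=\min_iR_{ii}$. For every profile and all $(R,C,A)$:
\begin{itemize}
\item[(i)] $T\ge\vartheta\min_i\Lambda_i/(64\mu)$;
\item[(ii)] if all stepsizes are equal, then $T\ge\vartheta\max_i\Lambda_i/(64\mu)$;
\item[(iii)] $T\ge\sqrt\kappa/2$;
\item[(iv)] $T\ge\operatorname{dist}(i,j)\sqrt{\min\{\Lambda_i,\Lambda_j\}/(2\mu)}$ for all agents $i,j$.
\end{itemize}
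\end{theorem}

Parts (iii) and (iv) are versions of known bounds \cite{nesterov,arjevani,scaman}. Parts (i) and (ii) use the gain-margin technique of robust control \cite{tannenbaum}, which was applied to centralized optimization in \cite{ugrinovskii}. All four are proved in Appendix~\ref{app:lower}.

Let $T_*$ be the infimum of $T$ over all $(R,C,A)$ with $R_{ii}\ge1/2$ for every $i$.

\begin{theorem}\label{thm:exact}
On every connected graph, the following statements hold.
\begin{itemize}
\item[(i)] Every profile satisfies $T_*=O(D\sqrt\kappa+L_{\min}/\mu)$ and $T_*=\Omega(\sqrt\kappa+L_{\min}/\mu)$.
\item[(ii)] Fix $L,\mu,\ell>0$ with $2\mu/n\le\ell\le L/n$. Over the profiles with $\sum_iL_i\le L$, $\sum_i\mu_i=\mu$ and $L_{\min}\le\ell$,
\[
\sup T_*=\Theta\!\left(D\sqrt{\frac L\mu}+\frac{\ell}{\mu}\right).
\]
\item[(iii)] For prescribed weights $W$ and every profile, there are stepsizes and a value of $\tau$ for which the symmetric doubly stochastic pair $R=W_\tau$, $C=W$ has
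$T\le(n/w)^{O(1)}(\sqrt\kappa+L_{\min}/\mu)$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a leader with $L_r=L_{\min}$. Lemma~\ref{lem:adm} and Theorem~\ref{thm:upper} give all the upper bounds. The lower bound in (i) follows from Theorem~\ref{thm:lower}(i),(iii), since $\Lambda_i/\mu\ge L_i/\mu-1$.

For (ii), take $\mu_i=\mu/n$. The profile $L_i=\ell$ has $\Lambda_i\ge\ell/2$, so $T_*\ge\ell/(256\mu)$. If $n\ge3$, a second profile has $\Lambda_i=(L-\mu)/2\ge L/4$ at two agents at distance $D$ and $\Lambda_i=0$ elsewhere. Theorem~\ref{thm:lower}(iv) gives $T_*\ge D\sqrt{L/(8\mu)}$. If $n=2$, put $\Lambda_1=L-\mu$ and $\Lambda_2=0$, and use Theorem~\ref{thm:lower}(iii).
\end{proof}

\begin{remark}
Fix a graph and let $\kappa\to\infty$ while one agent satisfies $L_r\le\sqrt{\mu L}$. With self-weights bounded below, a common stepsize has time constant $\Omega_{\mathcal G}(\kappa)$ for every choice of weights. Per-agent stepsizes give $\Theta_{\mathcal G}(\sqrt\kappa)$. The gain is thus quadratic, and tuning the weights alone cannot produce it. The other $n-1$ agents may all be stiff.
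\end{remark}

\begin{remark}
The parameters \eqref{eq:par} use known curvature bounds, so LeadGT is not tuning-free. The theorems concern the two-matrix recursion and do not assert that the AdGT stepsize rule is accelerated. Optimality refers to communication rounds, and the factor $D$ is necessary in the worst case over the placement of the stiff agents. The lower bound $L_{\min}/\mu$ needs self-weights bounded below. We have not optimized the absolute constants and report no experiments.
\end{remark}

\section{Conclusion}
With constant per-agent stepsizes and self-weights at least $1/2$, the best worst-case time constant of gradient tracking is $\Theta(D\sqrt\kappa+L_{\min}/\mu)$ on every graph. The smoothest agent replaces the stiffest one in the term that is linear in smoothness, and one sufficiently smooth agent makes the method communication-optimal. A natural next problem is to reach this rate using only the local secant estimates employed by AdGT.

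\appendix
\section{Proof of Lemma~\ref{lem:adm}}\label{app:adm}

\emph{Tree weights.} Each branch has one hub $j$. Take $\nu_j=1$ and $v=1/2$. Then $\theta_B=1/2$, and (a) holds because the numbers $L_B/L+\mu_B/\mu+|B|/n$ sum to at most $3$.

Run the Markov chain $W$ from $i\in B$. Let $U$ be the hitting time of $j$ and $U'>U$ that of $r$. The time $U'$ is a sum of at most $m$ independent geometric variables with parameter $1/2$. Hence
\[
\mathbb E\,q^{U}\le\mathbb E\,q^{U'}\le(2/q-1)^{-m}\le\bigl(1-\tfrac1{3m}\bigr)^{-m}\le2 .
\]
The leader and the hubs form a closed class. From each of its states, the next state is $r$ with probability $1/2$. Therefore
\[
(W^t)_{ir}=\tfrac12\mathbb P(U<t),\qquad (W_0^t)_{ij}=\mathbb P(U\le t),\qquad (W_B^t)_{ij}=2\,\mathbb P(U'=t+1),
\]
and $(W^t)_{rr}=1/2$ for $t\ge1$. This proves (c).

Under $W_0$, the chain is absorbed at $j$ at time $U$. Under $W$, couple it with a stationary copy so that, once both are in the closed class, they move to $r$ together. They meet by time $U'$, or by a geometric time if $i=r$. Markov's inequality gives (b).

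\emph{Prescribed weights.} Take $v=1/n$ and $\nu_j=1/|B|$. Then $\omega_B\ge w$ and $\theta_B\ge w/n$, so (a) holds. A unit vector that has zero sum, or that vanishes at $r$, has two entries differing by at least $n^{-1/2}$. Cauchy--Schwarz along a path bounds its Dirichlet form below by $w/n^2$. All eigenvalues are also at least $2w-1$. Thus all eigenvalues of $W_B$, and all nontrivial eigenvalues of $W$ and of the blocks of $W_0$, have modulus at most $\lambda=1-w/n^2$. This gives (b) and bounds each sum in (c) by $2/(1-q\lambda)\le4n^2/w$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We collect the weighted errors up to an arbitrary time $K$ in one quantity $S$, and prove a bound on $S$ that does not depend on $K$. We write $X\lesssim Y$ if $X\le\Gamma^{O(1)}Y$. The implied factor never depends on $\eps$, $m$, $n$, $K$ or the profile. The constant $\eps\le1/(2\Gamma)$ is taken small enough in terms of these factors.

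\subsection{Normalization and Notation}
Translate so that $x^*=0$. Multiplying every $f_i$ by $a\tau$ and dividing every stepsize by $a\tau$ leaves $\mathbf x^k$ unchanged. After this scaling,
\begin{equation}\label{eq:norm}
\alpha_r=\frac1\tau,\quad \alpha_j=\frac{Nm\beta_j}{\nu_j\omega_B},\quad \mu=\tau^2,\quad L\le\frac{\eps^2}{m^2},\quad L_r\le\eps\tau,\quad \delta:=\sqrt{\tau m}\le\sqrt\eps .
\end{equation}
We omit iteration indices when possible. Sums over $i$ exclude the leader unless stated otherwise, sums over $j$ run over hubs, and $B$ denotes the branch of the agent in question. For every agent, define
\[
h_i=f_i(x_i)-f_i(0)-\ip{\nabla f_i(0)}{x_i},\qquad g_i=\nabla f_i(x_i)-\nabla f_i(0),\qquad Q_i=\ip{\Delta g_i}{\Delta x_i}.
\]
The standard inequalities for smooth convex functions \cite{nesterov} give
\begin{equation}\label{eq:cvx}
\begin{gathered}
|\Delta g_i|^2\le L_iQ_i,\qquad |g_i|^2\le2L_ih_i,\qquad \ip{g_i}{\Delta x_i}\ge\Delta h_i-Q_i,\\
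\ip{g_i}{x_i}\ge\max\{h_i,\ \mu_i|x_i|^2,\ |g_i|^2/L_i\}.
\end{gathered}
\end{equation}
Put $u=y_r$, $z=\tau x_r$, $s_j=\alpha_jy_j$, $G=\sum_ig_i$, $Q=\sum_iQ_i$, and
\[
p_B=\sum_{i\in B}\nu_ix_i,\qquad V_B=z-\tau p_B,\qquad G_B=\sum_{i\in B}g_i,\qquad Y_B=\sum_{i\in B}y_i,
\]
\[
E=|z|^2+\sum_B\omega_B|\tau p_B|^2+\sum_ih_i .
\]
Fix $K\ge1$, and let $w_k=(1+c_0\tau)^k$, where $c_0\in(0,1]$ is chosen later. Define
\begin{equation}\label{eq:S}
S^2=S_0^2+w_KE^K+\sum_{k<K}w_k\bigl(\tau E+\ip z{g_r}+mQ+m|u|^2\bigr)^k,\qquad S_0=(\Gamma n/\eps)^{c_1}\err_0 .
\end{equation}
The superscript on the parenthesis is the iteration index. All terms are nonnegative.

\emph{Norms.} For a sequence $\xi$, let
\[
\sn\xi^2=\frac1m\sum_{k<K}w_k|\xi^k|^2,\qquad \en\xi^2=w_K|\xi^K|^2+\tau\sum_{k<K}w_k|\xi^k|^2 .
\]
Then $\delta\sn\xi\le\en\xi$ and $|\sum_{k<K}w_k\ip{\xi^k}{\eta^k}|\le m\sn\xi\sn\eta$. Summation by parts gives
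\begin{equation}\label{eq:parts}
\Bigl|\sum_{k<K}w_k\bigl(\ip{\Delta\xi^k}{\eta^k}+\ip{\xi^k}{\Delta\eta^k}\bigr)\Bigr|
\le|\ip{\xi^0}{\eta^0}|+\en\xi\en\eta+m\sn{\Delta\xi}\sn{\Delta\eta}.
\end{equation}
Extend either norm to families $(\xi_i)_{i\ne r}$ in two ways:
\[
\|\xi\|^2=\sum_B\omega_B\max_{i\in B}\|\xi_i\|^2,\qquad
(\|\xi\|^*)^2=\sum_B\frac1{\omega_B}\Bigl(\sum_{i\in B}\|\xi_i\|\Bigr)^2 .
\]
For families indexed by hubs or by branches, the maximum and the sum run over the indices belonging to $B$. By Cauchy--Schwarz, $\sum_B\omega_B\le1$ and Definition~\ref{def:adm}(a),
\begin{equation}\label{eq:dual}
\begin{gathered}
\sum_i\|\xi_i\|\|\eta_i\|\le\|\xi\|^*\|\eta\|,\qquad \sum_i\|\xi_i\|\le\|\xi\|^*,\qquad \sum_j\omega_j\|\xi_j\|\le\|\xi\|,\\
(\|\xi\|^*)^2\le\Gamma L\sum_i\|\xi_i\|^2/L_i .
\end{gathered}
\end{equation}

\emph{Initial terms.} A \emph{transient} is a sequence bounded by $(\Gamma n)^{O(1)}\err_0\,q^{-k}$. Its tail sums form a transient too. Since $\sqrt{w_k}\le q^{k/4}$, both norms of a transient are at most $(\Gamma n)^{O(1)}\err_0$, uniformly in $K$. Likewise, every initial inner product or energy below is at most $(\Gamma n)^{O(1)}\err_0^2$. We fix the absolute constant $c_1$ so large that these terms are dominated by the right-hand sides of our estimates, and we do not display them. This remains valid after multiplication by fixed powers of $m$ or $1/\omega_B$, as $m\le n$ and $\omega_B\ge1/(\Gamma n)$.

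\emph{Convolutions.} Let $(\phi*\xi)^k=\sum_{t<k}\phi(t)\xi^{k-1-t}$ and $\tilde\phi(t)=\sum_{t'\ge t}\phi(t')$. Direct calculation gives
\begin{equation}\label{eq:conv}
\Delta(\phi*\xi)=\phi(0)\xi+(\Delta\phi)*\xi=\phi*\Delta\xi+\phi(\cdot)\xi^0,\qquad
\phi*\xi=\tilde\phi(0)\xi-\Delta(\tilde\phi*\xi).
\end{equation}
A kernel $\phi$ tending to zero has \emph{size} $M$ if $|\phi(0)|+\sum_tq^{t/2}|\Delta\phi(t)|\lesssim M$. In that case $|\phi(t)|\lesssim Mq^{-t/2}$. A kernel is \emph{short} if $\sum_tq^t|\phi(t)|\lesssim1$. Young's inequality, with Cauchy--Schwarz for the term at time $K$, yields
\begin{align}
\sn{\phi*\xi}+\en{\phi*\xi}+m\sn{\Delta(\phi*\xi)}&\lesssim Mm\sn\xi&&\text{if $\phi$ has size $M$},\label{eq:filt}\\
\sn{\phi*\xi}+m^{-1/2}\en{\phi*\xi}&\lesssim\sn\xi&&\text{if $\phi$ is short}.\label{eq:short}
\end{align}
Let $\psi_i(t)=(W^t)_{ir}-v$ and $\phi_{ij}(t)=(W_0^t)_{ij}-\nu_j$, for $j$ a hub in the branch of $i$. By Definition~\ref{def:adm}, these kernels have size $1$, and $\tilde\psi_i,\tilde\phi_{ij}$ have size $m$. The kernels $\psi_r$ and $(W_B^t)_{ij}$ are short. The kernel $(W_B^t\bm1)_i$ has size $1$: it tends to zero because $r$ is reachable, and its decrement is $\sum_j(W_B^t)_{ij}\beta_j$. Finally, set
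\begin{equation}\label{eq:delay}
b_i=\tilde\psi_i(0),\qquad \chi_i=\sum_{j\in B}\beta_j\tilde\phi_{ij}(0),\qquad\text{so that}\qquad |b_i|\le2\Gamma^2m,\quad|\chi_i|\le2\Gamma^3m .
\end{equation}

\subsection{Auxiliary Bounds}
From \eqref{eq:norm}--\eqref{eq:S} and \eqref{eq:dual},
\begin{equation}\label{eq:basic}
\begin{gathered}
\sn u\le S/m,\qquad \en z+\en{\tau p}+\en V\lesssim S,\qquad \en g^*\lesssim\eps S/m,\qquad \sn{\Delta g}^*\lesssim\eps S/m^2,\\
\sn{g_r}\le\sqrt{\eps/m}\,S,\qquad \sn{\Delta g_r}\le\eps\sn{\Delta z}.
\end{gathered}
\end{equation}

\emph{Trackers in a branch.} For $l\in B$, the tracking recursion gives
\[
y_l=\sum_{i\in B}(W_B^{\,\cdot})_{il}*(\omega_iu+\Delta g_i)+\trs .
\]
Apply \eqref{eq:short} when $l$ is a hub, and apply \eqref{eq:filt} to the sum over $l\in B$. This gives
\begin{equation}\label{eq:Y}
\sn s\lesssim S,\qquad \sn Y^*+\en Y^*+m\sn{\Delta Y}^*\lesssim S .
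\end{equation}
Summing the tracking recursion over $B$ gives $\Delta Y_B=\omega_Bu-\sum_{j\in B}\beta_jy_j+\Delta G_B$. By the choice of the hub stepsizes,
\begin{equation}\label{eq:flow}
\sum_{j\in B}\nu_js_j=Nm\Bigl(u+\frac{\Delta(G_B-Y_B)}{\omega_B}\Bigr).
\end{equation}

\emph{Primal variables.} For a hub $j\in B$, put
\[
\eta_j=x_j-p_B-s_j,\qquad J_j=\tau\bigl((x_r-\alpha_ru)-(x_j-s_j)\bigr)=V_B-u-\tau\eta_j .
\]
On a branch, the primal recursion reads $x^+=W_0(x-s)+(\beta_jJ_j)_j$, where $s$ and the last vector vanish off the hubs. Since $\nu$ is stationary for $W_0$,
\begin{equation}\label{eq:zp}
\Delta z=-u-\tau\sum_j\omega_jJ_j,\qquad \Delta p_B=\sum_{j\in B}\nu_j(\beta_jJ_j-s_j).
\end{equation}
Define $d_i$ by
\begin{equation}\label{eq:d}
x_i=p_B+\chi_iV_B+d_i .
\end{equation}
Unrolling the primal recursion and applying \eqref{eq:conv} to $\phi_{ij}*V_B$ gives
\[
d_i=\sum_{j\in B}\Bigl(\beta_j\phi_{ij}*(J_j-V_B)-\beta_j\tilde\phi_{ij}*\Delta V_B-\phi_{ij}(\cdot+1)*s_j\Bigr)+\trs .
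\]
Let $X=\sn d+\en d+m\sn{\Delta d}$. By \eqref{eq:filt} and \eqref{eq:Y},
\[
X\lesssim m\bigl(\sn{J-V}+m\sn{\Delta V}+S\bigr).
\]
Since $\eta_j=\chi_jV_B+d_j-s_j$ and $\tau=\delta^2/m$, we have $\tau\sn\eta\lesssim\delta S+\eps X/m$. Hence $\sn{J-V}$, $\delta\sn J$ and $\delta\sn{\Delta p}$ are all $\lesssim S+\eps X/m$. The identity
\begin{equation}\label{eq:dV}
\Delta V_B+u=-\tau\Bigl(\sum_j\omega_jJ_j+\Delta p_B\Bigr)
\end{equation}
gives the same bound for $m\sn{\Delta V}$. Thus $X\lesssim mS+\eps X$, and $X\lesssim mS$ for small $\eps$. Substituting back, we obtain
\begin{equation}\label{eq:primal}
\begin{gathered}
\sn d+\en d+m\sn{\Delta d}\lesssim mS,\qquad \delta\sn{x-p}+\delta\sn\eta\lesssim mS,\qquad \delta\sn J+\delta\sn{\Delta p}\lesssim S,\\
\sn{J-V}+\sn{\Delta p-\theta V}+\sn{\Delta x-\theta V}\lesssim S,\qquad \sn{\Delta z+u}+\sn{\Delta V+u}\lesssim\delta S/m .
\end{gathered}
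\end{equation}

\emph{The leader's tracker.} Let $e=u-v(G+g_r)$. Since $\sum_{i\in\mathcal V}y_i^0=\sum_{i\in\mathcal V}g_i^0$, unrolling the tracking recursion gives $e=\sum_{i\in\mathcal V}\psi_i*\Delta g_i+\trs$. By \eqref{eq:conv},
\begin{equation}\label{eq:e}
e=\sum_ib_i\Delta g_i+\Delta\zeta,\qquad \zeta=\psi_r*g_r-\sum_i\tilde\psi_i*\Delta g_i+\trs .
\end{equation}
Apply \eqref{eq:short} to $\psi_r*g_r$ and $\psi_r*\Delta g_r$, and \eqref{eq:filt} to the other terms. With \eqref{eq:basic} and \eqref{eq:primal}, this yields
\begin{equation}\label{eq:zeta}
\sn\zeta+\en\zeta\lesssim\sqrt\eps\,S,\qquad \sn{\Delta\zeta}+\sn e\lesssim\eps S/m,\qquad \delta\sn{g_r}\lesssim\sqrt\eps\,S/m .
\end{equation}
The last bound follows from $g_r=(u-e)/v-G$.

\subsection{The Energy Inequality}
For scalar sequences, write $\xi\preceq\eta$ if $\sum_{k<K}w_k(\xi^k-\eta^k)\lesssim\sqrt\eps\,S^2$. Write $\xi\simeq\eta$ if this holds in both directions. We use two rules. First,
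\begin{equation}\label{eq:R1}
\tau\sum_i\ip{g_i}{\xi_i}\simeq0\qquad\text{whenever }\delta\sn\xi\lesssim mS,
\end{equation}
because the weighted sum has modulus at most $(\delta\sn g^*)(\delta\sn\xi)\lesssim\eps S^2$. Second, for constants $|\gamma_i|\lesssim m$,
\begin{equation}\label{eq:R2}
\sum_i\gamma_i\ip{g_i}u\simeq-\sum_i\gamma_i\ip{g_i}{\Delta V_B}\simeq\sum_i\gamma_i\ip{\Delta g_i}{V_B}\simeq\sum_i\frac{\gamma_iQ_i}{\theta_B}.
\end{equation}
The first relation follows from \eqref{eq:dV} and \eqref{eq:R1}. The second follows from \eqref{eq:parts}, with error
\[
\lesssim m\en g^*\en V+m^2\sn{\Delta g}^*\sn{\Delta V}\lesssim\eps S^2 .
\]
The third has error $\lesssim m^2\sn{\Delta g}^*\sn{\Delta x-\theta V}\lesssim\eps S^2$. By \eqref{eq:zp}, the first two relations also hold with $z$ in place of $V_B$.

\emph{Step 1: the quadratic energy.} Let $P=\frac12|z|^2+\frac12\sum_B(\omega_B/\theta_B)|\tau p_B|^2$, and expand $\Delta P$ using \eqref{eq:zp}. In the terms linear in the increments, replace $J_j$ by $V_B$ and $\Delta p_B$ by $\theta_BV_B$. By \eqref{eq:primal}, the weighted error is $\lesssim\tau m(\sn z+\sn{\tau p})S\lesssim\delta S^2$. The same bounds show that the quadratic terms are $\simeq\frac12|u|^2$. Therefore
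\begin{equation}\label{eq:P}
\Delta P\simeq-\ip zu-\tau\sum_B\omega_B|V_B|^2+\tfrac12|u|^2 .
\end{equation}

\emph{Step 2: a lower bound on $\ip zu$.} We have $\ip zu=v\ip z{g_r}+v\ip zG+\ip ze$. By \eqref{eq:parts}, \eqref{eq:zeta} and $\sn{\Delta z}\lesssim S/m$, we have $\ip z{\Delta\zeta}\simeq0$. Hence \eqref{eq:e} and \eqref{eq:R2} give
\begin{equation}\label{eq:ze}
\ip ze\simeq\sum_i\frac{b_iQ_i}{\theta_B}.
\end{equation}
Next, $z=V_B+\tau x_i-\tau(x_i-p_B)$, so \eqref{eq:R1} gives
\begin{equation}\label{eq:zG}
\ip zG\simeq\tau\sum_i\ip{g_i}{x_i}+\sum_i\ip{g_i}{V_B}.
\end{equation}
By \eqref{eq:flow} and \eqref{eq:zp},
\[
V_B=\frac{\Delta p_B}{\theta_B}+\Bigl(1+\frac{Nm}{\theta_B}\Bigr)u+\frac{Nm}{\theta_B\omega_B}\Delta(G_B-Y_B)+\frac\tau{\theta_B}\sum_{j\in B}\nu_j\beta_j\eta_j .
\]
We pair each of these four terms with $g_i$ and sum over $i$.
\begin{itemize}
\item For the first term, use $\Delta p_B=\Delta x_i-\chi_i\Delta V_B-\Delta d_i$. By \eqref{eq:parts}, the weighted contribution of $\Delta d_i$ has modulus $\lesssim\en g^*\en d+m\sn{\Delta g}^*(\sn d+\sn{\Delta d})\lesssim\eps S^2$. By \eqref{eq:cvx} and \eqref{eq:R2}, the first term therefore contributes
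\[
\succeq\sum_i\Bigl(\frac{\Delta h_i-Q_i}{\theta_B}+\frac{\chi_iQ_i}{\theta_B^2}\Bigr).
\]
\item By \eqref{eq:R2}, the second term contributes $\simeq\sum_i(1+Nm/\theta_B)Q_i/\theta_B$.
\item For the third term, apply \eqref{eq:parts} to the pairs $(G_B,G_B)$ and $(G_B,Y_B)$. By \eqref{eq:basic} and \eqref{eq:Y}, its weighted sum has modulus
\[
\lesssim m\en g^*\bigl(\en g^*+\en Y^*\bigr)+m^2\sn{\Delta g}^*\bigl(\sn{\Delta g}^*+\sn Y^*+\sn{\Delta Y}^*\bigr)\lesssim\eps S^2 .
\]
\item The fourth term contributes $\simeq0$ by \eqref{eq:R1}.
\end{itemize}
Combining these estimates with \eqref{eq:ze} and \eqref{eq:zG} gives
\begin{equation}\label{eq:zu}
\ip zu\succeq v\tau\sum_{i\in\mathcal V}\ip{g_i}{x_i}+\sum_i\frac v{\theta_B}\Delta h_i+\sum_i\Bigl(b_i+\frac{v(Nm+\chi_i)}{\theta_B}\Bigr)\frac{Q_i}{\theta_B}.
\end{equation}
The coefficient in parentheses is at least $3m$, by \eqref{eq:delay}, $N=7\Gamma^3$, $v\ge1/\Gamma$ and $\theta_B\le1$.

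\emph{Step 3: an upper bound on $|u|^2$.} Write $|u|^2=v\ip uG+v\ip u{g_r}+\ip ue$. By \eqref{eq:zeta}, $m\ip ue\simeq0$. By \eqref{eq:R2}, $m\ip uG\simeq m\sum_iQ_i/\theta_B$. From \eqref{eq:zp}, \eqref{eq:cvx} and $L_r\le\eps\tau$,
\[
m\ip u{g_r}\le-m\tau\Delta h_r+m\eps|\Delta z|^2-m\tau\Bigl\langle\sum_j\omega_jJ_j,\,g_r\Bigr\rangle .
\]
After summation by parts, the weighted sum of the first term is at most $m\tau h_r^0+m\tau\sum_{k<K}w_k\tau h_r^k$. This is $\lesssim\eps S^2$ because $\tau h_r\le\ip z{g_r}$. The second term sums to $\eps m^2\sn{\Delta z}^2\lesssim\eps S^2$. The third sums to at most $m(\delta\sn J)(\delta\sn{g_r})\lesssim\sqrt\eps S^2$. Since $v\le1$, we conclude that
\begin{equation}\label{eq:u}
m|u|^2\preceq m\sum_i\frac{Q_i}{\theta_B}.
\end{equation}

Let $\Phi=P+\sum_i(v/\theta_B)h_i$, so that $E\lesssim\Phi\lesssim E$. Inequalities \eqref{eq:P}, \eqref{eq:zu} and \eqref{eq:u} give
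\begin{equation}\label{eq:energy}
\Delta\Phi+\mathcal D\preceq0,\qquad
\mathcal D:=\tau\sum_B\omega_B|V_B|^2+v\tau\sum_{i\in\mathcal V}\ip{g_i}{x_i}+mQ+m|u|^2 .
\end{equation}

\subsection{Completion of the Proof}
Average the inequality $|z|^2\le2\tau^2|x_i|^2+2|z-\tau x_i|^2$ over all agents with weights $\mu_i/\mu$. Since $\mu=\tau^2$ and $\mu_B/\mu\le\Gamma\omega_B$,
\[
|z|^2\le2\sum_{i\in\mathcal V}\ip{g_i}{x_i}+4\Gamma\sum_B\omega_B|V_B|^2+4\tau^2\sum_i\frac{\mu_i}\mu|x_i-p_B|^2 .
\]
After multiplication by $\tau w_k$ and summation, the last term is $\lesssim\tau^2(\delta\sn{x-p})^2\lesssim\eps^2S^2$. Using also $\tau p_B=z-V_B$ and $h_i\le\ip{g_i}{x_i}$, we get
\begin{equation}\label{eq:coerc}
\tau\sum_{k<K}w_kE^k\lesssim\sum_{k<K}w_k\mathcal D^k+\eps^2S^2 .
\end{equation}
On the other hand,
\[
\sum_{k<K}w_k\Delta\Phi^k\ge\tfrac12w_K\Phi^K-\Phi^0-c_0\tau\sum_{k<K}w_k\Phi^k .
\]
No implied factor so far depends on $c_0$. By \eqref{eq:coerc}, we can choose $c_0\ge\Gamma^{-O(1)}$ such that the last subtracted term is at most $\frac12\sum_{k<K}w_k\mathcal D^k+\eps^2S^2$. Then \eqref{eq:energy} gives
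\[
w_K\Phi^K+\sum_{k<K}w_k\mathcal D^k\lesssim\Phi^0+\sqrt\eps\,S^2 .
\]
With \eqref{eq:S} and \eqref{eq:coerc}, this shows $S^2\lesssim S_0^2+\sqrt\eps\,S^2$. The quantity $S$ is finite, so a sufficiently small $\eps\ge\Gamma^{-O(1)}$ gives $S\lesssim S_0$ for every $K$.

By \eqref{eq:basic}, \eqref{eq:d} and \eqref{eq:primal}, $\sqrt{w_K}\,|x_i^K|\lesssim S_0/\tau$ for every agent. The leader is reachable from every state of $W$, so $C^\infty=\lim_tC^t$ has identical columns. Hence
\[
\mathbf y=C^\infty\mathbf g+(C^{\,\cdot}-C^\infty)*\Delta\mathbf g+\trs .
\]
Definition~\ref{def:adm}(b), Cauchy--Schwarz and \eqref{eq:basic} give $\sqrt{w_K}\,\|\mathbf y^K\|\le(\Gamma n)^{O(1)}S_0$. In the normalized problem $L\ge\tau^2$, and in terms of the original constants $1/\tau=(m\sqrt\kappa+L_r/\mu)/\eps$. Thus $\err_K\le(\Gamma n\kappa)^{O(1)}w_K^{-1/2}\err_0$. Since $(1+c_0\tau)^{-1/2}\le1-c_0\tau/4$, the theorem holds with $c=c_0\eps/4$. \qed

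\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume $\rho<1$ and $\kappa>1$. Consider scalar objectives $f_i(x)=H_{ii}x^2/2+s_ix$, where $H$ is diagonal, $H_{ii}\in[\mu_i,L_i]$ and $\sum_is_i=0$. In the variables $(x,s)$ with $s=y-Hx$, recursion \eqref{eq:gt} is the linear map
\[
M(H)(x,s)=\bigl(R(x-A(s+Hx)),\ Cs+(C-I)Hx\bigr)
\]
on the subspace $\bm1^\top s=0$. Every point of this subspace is the initial state of such an instance. Hence $M(H)$ has spectral radius at most $\rho$.

\emph{Part (iii).} Let $H(\lambda)=\diag\bigl(\mu_i+\frac{\lambda-\mu}{L-\mu}\Lambda_i\bigr)$. The function $\operatorname{tr}M(H(\lambda))^k$ is a polynomial of degree at most $k$, bounded by $2n\rho^k$ on $[\mu,L]$. The extremal property of Chebyshev polynomials gives
\[
\bigl|\operatorname{tr}M(H(0))^k\bigr|\le2n\rho^k\Bigl(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)^k .
\]
Since $H(0)$ has trace zero, $(\bm1,-H(0)\bm1)$ lies in the subspace, and it is fixed by $M(H(0))$. The spectral radius of a matrix $M$ equals $\limsup_k|\operatorname{tr}M^k|^{1/k}$. Therefore $\rho\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)>0$, which proves (iii).

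\emph{Parts (i) and (ii).} Fix $i$ with $\Lambda_i>0$, and let $\mathbf e_i$ be the $i$th unit vector. Put $H_0=\diag(\mu_1,\dots,\mu_n)$, $M_0=M(H_0)$ and $b=(RA\mathbf e_i,(I-C)\mathbf e_i)$. For complex $|z|>\rho$, write
\[
(X,Z)=(zI-M_0)^{-1}b,\qquad \mathcal K(z)=X_i .
\]
Increasing $H_{ii}$ by $\lambda$ adds the rank-one map $(x,s)\mapsto-\lambda x_ib$ to $M_0$. This multiplies its characteristic polynomial by $1+\lambda\mathcal K(z)$. That factor cannot vanish for $|z|>\rho$ and $0\le\lambda\le\Lambda_i$. Thus $1+\Lambda_i\mathcal K$ omits $(-\infty,0]$, and
\[
\Psi(z)=\sqrt{1+\Lambda_i\mathcal K(z)}=1+\frac{\Lambda_iR_{ii}\alpha_i}{2z}+\cdots
\]
is analytic with positive real part on $|z|>\rho$, including infinity. Carath\'eodory's inequality states that a function $1+a_1\zeta+\cdots$ with positive real part on the unit disc has $|a_1|\le2$. Taking $\zeta=\rho/z$, we obtain
\begin{equation}\label{eq:step}
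R_{ii}\,\alpha_i\,\Lambda_i\le4\qquad\text{for every agent }i .
\end{equation}

If $\max_i\Lambda_i<6\mu$, both claims follow from $T\ge1$. Otherwise choose $i$ with $\Lambda_i\ge6\mu$, and let $t=1-\rho$ and $\bar\alpha=\max_j\alpha_j$. We claim that
\begin{equation}\label{eq:speed}
t\le16\bar\alpha\mu .
\end{equation}
We may assume $t\ge2\bar\alpha\mu$. With $Y=Z+H_0X-\mathbf e_i$, the equations for $(X,Z)$ become
\[
(zI-R)X=-RAY,\qquad (zI-C)Y=(z-1)(H_0X-\mathbf e_i),\qquad \bm1^\top Z=0 .
\]
At $z=1$, their unique solution is $X=\bm1/\mu$, $Y=0$. Hence $\mathcal K(1)=1/\mu$. At $z=1+t$, stochasticity gives
\[
\|X\|_\infty\le\bar\alpha\|Y\|_1/t,\qquad \|Y\|_1\le\mu\|X\|_\infty+1 .
\]
Hence $|\mathcal K(1+t)|\le2\bar\alpha/t$. The function $\Psi$ is real on $(\rho,\infty)$, and Harnack's inequality in the half-plane $\operatorname{Re}z>\rho$ gives $\Psi(1)\le2\Psi(1+t)$. Squaring,
\[
1+\frac{\Lambda_i}\mu\le4+\frac{8\Lambda_i\bar\alpha}t .
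\]
Since $\Lambda_i\ge6\mu$, this proves \eqref{eq:speed}. By \eqref{eq:step}, $\vartheta\bar\alpha\min_j\Lambda_j\le4$. If the stepsizes are equal, then also $\vartheta\bar\alpha\max_j\Lambda_j\le4$. Parts (i) and (ii) follow.

\emph{Part (iv).} We use the construction of \cite{scaman}. Let $d=\operatorname{dist}(i,j)$ and $\Lambda=\min\{\Lambda_i,\Lambda_j\}$, and assume both are positive. On $\ell_2$, give every agent $l$ the term $\mu_l|x|^2/2$. With the convention $x_{(0)}=1$, assign the term $\frac\Lambda4(x_{(t)}-x_{(t+1)})^2$ to agent $i$ for even $t\ge0$ and to agent $j$ for odd $t$. This instance has the required profile. Its minimizer is $x^*_{(t)}=e^{-\lambda t}$, where $2\cosh\lambda-2=2\mu/\Lambda$, so $\lambda\le\sqrt{2\mu/\Lambda}$.

Start from $\mathbf x^0=0$. A new coordinate can appear only after the previous one has traveled between $i$ and $j$. After $k$ iterations, all vectors are therefore supported on the first $1+k/d$ coordinates. Hence $\err_k\ge e^{-\lambda(2+k/d)}$, and $1-\rho\le\lambda/d$. \qed

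\end{document}
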